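# $N\log N$ Worst-Case Generation Error for Distributed Diffusion Models with Local Steps and Linearly Parameterized Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model trained jointly by $N$ workers should generate well for each of them. A recent bound on this per-worker KL error is linear in the data dimension $d$, but it contains heterogeneity terms of unknown size. We determine the cost of heterogeneity for data with identity covariance, exact gradients, and score models that are affine in their parameters and can represent the pooled score.

Suppose there is no pruning, the sampler is sufficiently accurate, and $N$ and $d/\log N$ tend to infinity. With one local step per round, the worst-case long-run error of the worst-served worker is $(1+o(1))\log N$. With a fixed number $S\ge2$ of local steps of fixed size $\eta\le 1/L$ on $L$-smooth losses, it is

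$$(1+o(1))\,\frac{(\sqrt\chi-1)^2}{4}\,N\log N,\qquad \chi=\frac{\eta SL}{1-(1-\eta L)^S}.$$

The lower bound uses Gaussian data with widely separated means, starts training at a global optimum, and concerns the actual output of the discrete sampler. Up to a constant factor it already holds for $d=O(\log N)$. A second local step can therefore turn an error linear in $d$ into one exponential in $d$.

## 1 INTRODUCTION

In distributed training of a diffusion model, each worker takes several gradient steps on its own denoising loss, possibly on a pruned model, and a server averages the results. The manuscript *d-Linear Generation Error Bound for Distributed Diffusion Models*, cited below as [DL], studies the KL divergence between **each worker's** data and the samples of the shared model. Its Corollary 2 adds two kinds of terms. The sampling terms are linear in $d$. The training terms depend on the initial loss, the distance travelled by the parameters, and an assumed bound $\sigma_2$ on the differences between the workers' gradients.

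How small can the training terms be made? One distribution cannot match $N$ well-separated ones, so an error of about $\log N$ is unavoidable. The pooled distribution achieves $\log N$ for every worker, and its score minimizes the training objective. One might therefore hope for $O(\log N)$ whenever the model can represent that score and the losses are convex.

For affine score models and exact gradients, we show that this holds with one local step and fails by a factor of order $N$ with two. Our contributions are as follows.

- **A lower bound on the generation error.** We construct Gaussian data and convex quadratic losses on which local steps move a globally optimal model to one with KL error of order $N\log N$ for some worker. The step sizes prescribed in [DL] are covered. If that worker also prunes a single parameter, its error admits no bound in terms of $N$ and $d$.

- **An upper bound with the same leading constant.** For unpruned training of affine models that can represent the pooled score, we bound the long-run error without any gradient-dissimilarity assumption. When the sampler is accurate and $N,\ d/\log N\to\infty$, the two bounds match, both for the worst worker and for the average worker.

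- **An automatic bound on heterogeneity.** For data with identity covariance, the discretized score matching distance between any worker's score and the pooled score is at most $\log N$ plus a discretization term. That term carries no factor $N$. The proof limits how fast the error of a mismatched Bayes denoiser can grow with the signal-to-noise ratio.

## 2 RELATED WORK

Girsanov's theorem converts score error into generation error (Chen et al., 2023), and Benton et al. (2024) obtained a discretization error nearly linear in $d$. Liang et al. (2024) analyze samplers driven by a mismatched score. These works take the score as given. [DL] combines the bound of Benton et al. with the pruned training scheme of Zhou et al. (2023), and gives no lower bound. Wu and Huang (2026) prove client-specific total variation bounds for a model with client embeddings. Their optimization gap is an input to the bound, whereas we compute the error that the optimizer creates.

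For quadratic losses, local steps are known to move the fixed point of federated averaging to the minimizer of a surrogate (Pathak and Wainwright, 2020; Charles and Konečný, 2021). The filter $W$ and the quantity $\chi$ used below appear in the kernel regression analysis of Su et al. (2021). Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds on the *average* loss in terms of a heterogeneity parameter. The closest sharp result is that of Wang (2026), who finds the exact worst-case displacement of the *parameter* for strongly convex quadratics with prescribed gradient heterogeneity.

In our problem, heterogeneity cannot be prescribed freely, because all losses must come from one score model and from actual data distributions. There is also no strong convexity. Moreover, a large loss need not imply a large generation error, so the lower bound must analyze the sampler itself. To our knowledge, no matching bounds on the per-worker generation error were previously known.

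## 3 PRELIMINARIES

### 3.1 DIFFUSION MODELS

Worker $n\in\{1,\dots,N\}$ has a data distribution $q_{n,0}$ on $\mathbb R^d$ with mean $\mu_n$. Let $q_{n,r}$ be its law at time $r$ under $\mathrm dX_r=-X_r\,\mathrm dr+\sqrt2\,\mathrm dB_r$. The pooled law, the local scores and the pooled score are

$$\bar q_r=\frac1N\sum_nq_{n,r},\qquad s_n(\cdot,r)=\nabla\log q_{n,r},\qquad \bar s(\cdot,r)=\nabla\log\bar q_r .$$

We use the grid of [DL], written in forward time:

$$T=r_0>r_1>\dots>r_K=\delta,\qquad \gamma_k:=r_k-r_{k+1}\le\kappa\min\{1,r_{k+1}\}.$$

Throughout, $T\ge1$, $0<\delta<1$ and $\kappa\le1/2$. Put $\Lambda=1+T+\log(1/\delta)$. Such grids exist with $K=O(\Lambda/\kappa)$.

Given a score model $s_\theta$, the sampler of [DL] draws independent $Y_0,\xi_0,\xi_1,\dots\sim\mathcal N(0,I_d)$ and iterates

$$Y_{k+1}=e^{\gamma_k}Y_k+2(e^{\gamma_k}-1)\,s_\theta(Y_k,r_k)+\sqrt{e^{2\gamma_k}-1}\;\xi_k. \tag{1}$$

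Let $p_\theta$ be the law of $Y_K$. The **generation error** of worker $n$ is

$$\mathcal E_n(\theta)=\mathrm{KL}(q_{n,\delta}\,\|\,p_\theta).$$

For a vector field $v$, define the Hilbert norm

$$\|v\|_n^2=\sum_{k<K}\gamma_k\,\mathbb E_{X\sim q_{n,r_k}}|v(X,r_k)|^2 .$$

Up to an additive constant, the denoising loss of worker $n$ is $F_n(\theta)=\|s_\theta-s_n\|_n^2$ (Vincent, 2011).

### 3.2 DISTRIBUTED LEARNING WITH LOCAL STEPS

In each round, worker $n$ multiplies the global parameter by a binary mask $m_n$. It then takes $S$ gradient steps of size $\eta$ on $F_n$ in the retained coordinates. The server averages each coordinate over the workers that retained it. We write $\theta_Q$ for the parameter after $Q$ rounds. Gradients are exact throughout.

Training is *unpruned* if all masks equal $\mathbf 1$. Following Zhou et al. (2023), it has *pruning level* $w$ if $|\theta_Q-\theta_Q\odot m_n|\le w|\theta_Q|$ for all $Q$ and $n$.

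## 4 GENERATION ERROR OF DISTRIBUTED DIFFUSION MODELS WITH LOCAL STEPS

An *instance* consists of the data distributions, the score model and the initial parameter $\theta_0$. We consider instances that satisfy three assumptions.

**Assumption 1 (Smoothness).** *Each $\nabla F_n$ is $L$-Lipschitz.*

**Assumption 2 (Data).** *For every $n$, $\mathrm{Cov}(q_{n,0})=I_d$ and $|\mu_n|\le e^T$.*

**Assumption 3 (Affine realizable model).** *For some $\theta^*\in\mathbb R^D$ and some feature map $\Phi(x,r)\in\mathbb R^{d\times D}$ whose columns have finite norms $\|\cdot\|_n$,*

$$s_\theta=\bar s+\Phi\,(\theta-\theta^*).$$

Smoothness and the covariance normalization are taken from [DL]. The condition on the means says that the forward process runs long enough to bring them into the unit ball. Assumption 3 describes a linearly parameterized model that can represent the pooled score. Under it, every $F_n$ is convex and $\theta^*$ minimizes $\sum_nF_n$.

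We always take $0<\eta\le1/L$ and write

$$\tau=\eta SL,\qquad \chi=\frac{\tau}{1-(1-\eta L)^S}.$$

Then $\max\{1,\tau\}\le\chi\le1+\tau$, and $\chi=1$ exactly when $S=1$.

**Theorem 1 (Lower bound).** *Let $N$ be sufficiently large, $d\ge16\log N+3$ and $\tau\le\sqrt N$. Fix any grid with $T\ge2\log N$, and put*

$$B=e^{-4\kappa}\Big(1-2\sqrt{\tfrac{\log N}{d-3}}\Big)^2\ \ge\ \frac1{4e^2}.$$

*Each statement below holds for some instance that satisfies Assumptions 1–3, has Gaussian data, and starts at $\theta_0=\theta^*$. The instance may depend on $\eta,S,L$ and the grid. The terms $o(1)$ depend only on $N$.*

*(a) Unpruned training gives, for every $Q$,*

$$\max_n\mathcal E_n(\theta_Q)\ \ge\ (1-o(1))\,B\,\big(1-e^{-Q\tau/(\chi N)}\big)^2\;\frac{(\sqrt\chi-1)^2}{4}\,N\log N .$$

*(b) Unpruned training gives*

$$\liminf_{Q\to\infty}\frac1N\sum_n\mathcal E_n(\theta_Q)\ \ge\ (1-o(1))\Big(1+B\,\frac{(\chi-1)^2}{4\chi}\Big)\log N .$$

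*(c) Let $w>0$ be given in advance. Training in which one worker prunes one parameter has pruning level $w$ and gives*

$$\liminf_{Q\to\infty}\max_n\mathcal E_n(\theta_Q)\ \ge\ (1-o(1))\,B\,\frac{(\chi-1)^2}{4\chi}\,e^{T}\log N .$$

To show that (a) and (b) cannot be strengthened, we first bound the heterogeneity of the losses.

**Proposition 1.** *Under Assumption 2, every worker satisfies*

$$\|s_n-\bar s\|_n^2\ \le\ h:=(1+6\kappa)\log N+3\kappa d\Lambda .$$

The proposition does not involve the score model. A nonnegative $L$-smooth function satisfies $|\nabla F_n|^2\le2LF_n$. Hence any model with $L$-smooth losses and $s_{\theta^*}=\bar s$, affine or not, has $|\nabla F_n(\theta^*)|^2\le2Lh$. Analyses of local gradient methods usually have to assume a bound of this kind.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, let $\Xi=2\kappa d\Lambda+e^{-2T}(d+\max_n|\mu_n|^2)$. Unpruned training from any $\theta_0$ satisfies*

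$$\limsup_{Q\to\infty}\max_n\mathcal E_n(\theta_Q)\le\Big(\frac{\sqrt\chi-1}{2}\sqrt{Nh}+\frac{\sqrt\chi+1}{2}\sqrt h+\sqrt\Xi\Big)^2,$$

$$\limsup_{Q\to\infty}\frac1N\sum_n\mathcal E_n(\theta_Q)\le\Big(\frac{\chi+1}{2\sqrt\chi}\sqrt h+\sqrt\Xi\Big)^2 .$$

Together, the two theorems identify the leading constants.

**Corollary 1 (Sharp worst case).** *Fix $S$ and $\eta L\in(0,1]$. Let $N\to\infty$ with*

$$d/\log N\to\infty,\qquad T\ge2\log N,\qquad \kappa d\Lambda+de^{-2T}=o(\log N).$$

*For unpruned training, with suprema over instances satisfying Assumptions 1–3,*

$$\sup\ \limsup_{Q\to\infty}\max_n\mathcal E_n(\theta_Q)=(1+o(1))\cdot\begin{cases}\log N,&S=1,\\[2pt] \frac14(\sqrt\chi-1)^2\,N\log N,&S\ge2,\end{cases}$$

$$\sup\ \limsup_{Q\to\infty}\frac1N\sum_n\mathcal E_n(\theta_Q)=(1+o(1))\,\frac{(\chi+1)^2}{4\chi}\log N .$$

One admissible regime is $d\approx\log^2N$, $T=2\log N$, fixed $\delta$ and $\kappa=\log^{-3}N$. The corollary shows that local steps cost the average worker only a constant factor, but a constant fraction of the total damage can fall on a single worker.

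The next corollary applies these bounds to the parameter choices of [DL].

**Corollary 2.** *Consider unpruned training under Assumptions 1–3.*

*(a) Let $d$ be large, $N=\lfloor e^{(d-3)/16}\rfloor$, $T=d$, $\delta\ge e^{-d}$, $\kappa=1/d$ and $\eta=1/(54L)$. With $S=1$, every worker in every instance has long-run error $O(d)$. With $S=2$, some instance has a worker with error $\Omega(d\,e^{d/16})$ for all $Q\ge N$.*

*(b) Let $N,d,T$ be as in Theorem 1, with $L=1$ and $S\ge2$. Use the schedule of [DL, Corollary 1], namely $\eta=\sqrt{N/(SQ)}$ with $Q\ge729NS$. Some instance has*

$$\max_n\mathcal E_n(\theta_Q)=\Omega\big(SN^2\log N/Q\big).$$

Under that schedule, guaranteeing error $O(\log N)$ for every worker therefore requires $\Omega(SN^2)$ rounds, even from an optimal initialization. The requirement grows with the number of local steps.

**Remark 1 (Pruning).** Fix $N$, $d$, $\eta L$ and $S\ge2$ as in Theorem 1, and let $T\to\infty$ with $\kappa d\Lambda\le1$. The bound of Theorem 2 stays bounded, while the error in Theorem 1(c) diverges. In that example every parameter is still trained by at least $N-1$ workers. The level $w$ is met by making $|\theta_0|$ large, so a relative pruning level alone gives no protection.

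**Remark 2 (Bounded dissimilarity).** [DL] also assumes that the differences between the workers' gradients are bounded by some $\sigma_2$ for all $\theta$. Appendix F modifies our models outside a ball containing all iterates so that this holds, with the same $L$. The lower bounds thus apply under that assumption too. They do not contradict the bound of [DL], since $\sigma_2$ is large. They show how large any replacement for its heterogeneity terms must be.

## 5 THEORETICAL GUARANTEE

We describe the two main arguments here. Complete proofs are in the appendices.

### 5.1 PROOF SKETCH OF THEOREM 1

We give $N-1$ *regular* workers nearly orthogonal means. Each of their scores differs from the pooled score by a residual of squared norm about $\log N$. A bias parameter $\beta$ can fit almost all of this residual, so the first local step moves $\beta$ in a direction specific to the worker. These moves cancel at the server.

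The parameter $\beta$ is also used as a weight vector for another output coordinate. The first step therefore disturbs that coordinate, with the same sign for every regular worker. In later local steps, all regular workers compensate by increasing one shared weight $\vartheta$. Averaging removes the change in $\beta$ and keeps the change in $\vartheta$.

For the remaining worker, the input multiplied by $\vartheta$ is about $\sqrt N$ times larger. It suffers a squared score error of order $N\log N$. Its mean is extreme in one direction, so a sampler path that ends near its data must have stayed near its mean path, up to Gaussian noise. This turns the score error into a KL lower bound, with no loss in the leading constant as $\kappa\to0$.

### 5.2 PROOF SKETCH OF THEOREM 2

Training converges to a weighted least squares fit with weights in $[1/\chi,1]$. The residuals $s_n-\bar s$, multiplied by the densities $q_{n,r}$, sum to zero at every point. Completing a square then bounds each worker's score error in terms of these residuals.

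In continuous time, the squared norm of a residual is at most $\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)\le\log N$ (Verdú, 2010). The training loss is a Riemann sum, however, and could meet a narrow spike at every grid point. Passing through the average over workers would cost a factor $N$. Lemma 3 controls the spikes for each worker separately.

## 6 CONCLUSION

For affine realizable score models trained with exact gradients and no pruning, we have determined the worst-case long-run generation error in the regime of Corollary 1. It is of order $\log N$ with one local step and of order $N\log N$ with more. In particular, there is no per-worker guarantee that is linear in $d$ and logarithmic in $N$ without further control of heterogeneity or of the step size.

Our examples use widely separated means and features chosen for the given step size, so they do not predict the size of the effect for a particular architecture. Sharp upper bounds for nonlinear models and stochastic gradients remain open.

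# A NOTATION TABLE

| Notation | Description |
|---|---|
| $N,\ S,\ Q$ | Numbers of workers, local steps and rounds |
| $r_k,\ \gamma_k,\ \kappa$ | Noise levels, their spacings, and the grid parameter |
| $s_n,\ \bar s$ | Local score and pooled score |
| $\mathcal E_n(\theta)$ | KL generation error of worker $n$ |
| $\tau,\ \chi$ | $\eta SL$ and $\tau/(1-(1-\eta L)^S)$ |
| $h,\ \Xi$ | Bounds on heterogeneity and on sampling error |
| $G_n,\ g_n,\ W$ | Gram matrix, residual vector and filter (Appendix B) |

# B LOCAL STEPS AS A FILTER

Shifting and rescaling $\theta$ leaves $\eta L$ unchanged, so we may take $\theta^*=0$ and $L=2$. Let $\Phi_n$ be the map $\theta\mapsto\Phi\theta$ into the Hilbert space with norm $\|\cdot\|_n$. Put

$$e_n=s_n-\bar s,\qquad G_n=\Phi_n^*\Phi_n,\qquad g_n=\Phi_n^*e_n .$$

Then $\nabla F_n(\theta)=2(G_n\theta-g_n)$, and Assumption 1 says $G_n\preceq I$. Summing over the local steps, one unpruned round is

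$$\theta\ \mapsto\ \theta-\frac\tau N\sum_nW(G_n)(G_n\theta-g_n),\qquad W(x)=\frac1S\sum_{j=0}^{S-1}(1-\eta Lx)^j . \tag{2}$$

On $[0,1]$, $W$ is nonincreasing, with $W(0)=1$ and $W(1)=1/\chi$. The function $\tau xW(x)=1-(1-\eta Lx)^S$ is increasing and takes values in $[0,1]$. For $x\in[0,1]$,

$$\frac x\chi\le xW(x)\le\frac1\chi,\qquad x\Big(1-\frac1\chi\Big)\le1-W(x)\le2\chi x\Big(1-\frac1\chi\Big). \tag{3}$$

The first pair follows from monotonicity, and the third inequality from concavity of $1-W$. For the last, use $(1-\eta L)^j\le(1+j\eta L)^{-1}$ to get

$$1-(1-\eta Lx)^j\le j\eta Lx\le(1+\tau)\,x\,\big(1-(1-\eta L)^j\big).$$

Then average over $j$ and note that $1+\tau\le2\chi$.

# C PROOF OF THEOREM 1

We write $x\sim y$ for $x=(1+o(1))y$, uniformly over the parameters allowed in the theorem.

## C.1 THE INSTANCE

**A symmetric code.** Put $M=N-1$, $\ell=\lfloor(d-2)/2\rfloor$ and $\varrho=2\sqrt{\log N/(d-3)}\le\frac12$. Choose $k_1,\dots,k_\ell$ independently and uniformly from $\{1,\dots,M-1\}$. Let $U$ be the rotation of $\mathbb R^{2\ell}=\mathbb C^\ell$ that multiplies coordinate $t$ by $e^{2\pi\mathrm ik_t/M}$. Define unit vectors

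$$c_j=U^j\,\ell^{-1/2}(1,\dots,1),\qquad j=1,\dots,M .$$

For $i\ne j$, the real inner product $\langle c_i,c_j\rangle$ depends only on $i-j$ modulo $M$. It is an average of $\ell$ independent variables in $[-1,1]$ with mean $-1/(M-1)$. By Hoeffding's inequality, it exceeds $\varrho$ with probability at most $e^{-\ell\varrho^2/2}\le1/N$. We can therefore fix a choice with

$$\langle c_i,c_j\rangle\le\varrho\quad\text{for all }i\ne j .$$

The rotation $U$ permutes the $c_j$ cyclically and fixes no nonzero vector.

**Parameters.** Put $a=e^{T/2}\ge N$. The three parts of the theorem use the following values.

| Part | $\omega$ | $\varepsilon^2$ | $Z$ |
|---|---|---|---|
| (a) | $1/(1+\sqrt\chi)$ | $1/(M\sqrt\chi)$ | $a\sqrt{1-3\varepsilon^2}/\varepsilon$ |
| (b) | $1/(1+\chi)$ | $e^{-T}$ | $a$ |
| (c) | $1/(1+\chi)$ | $e^{-T}$ | $a\sqrt{1-3\varepsilon^2}/\varepsilon$ |

For large $N$, we have $a\le Z\le e^T$ in all three cases.

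**Data.** Write $x=(u,z,y)\in\mathbb R^{2\ell}\times\mathbb R\times\mathbb R$. If $d$ is odd, add one coordinate in which all means and features vanish. Let $q_{n,0}=\mathcal N(\mu_n,I_d)$, where

$$\mu_j=(ac_j,\,a,\,0)\quad(j\le M),\qquad \mu_N=(0,\,Z,\,0).$$

Assumption 2 holds, and $q_{n,r}=\mathcal N(e^{-r}\mu_n,I_d)$. With the posterior weights $\pi_n=q_{n,r}/\sum_iq_{i,r}$,

$$s_n=-x+e^{-r}\mu_n,\qquad \bar s=-x+e^{-r}\sum_n\pi_n\mu_n . \tag{4}$$

**Score model.** Put $\varsigma=(\log N)^{-1/3}$ and $a_*^2=2(1-2\varsigma)\log N$. Define

$$A=a^2\sum_k\gamma_ke^{-2r_k},\qquad \iota=\frac{T-\delta}{A},\qquad H_0=a^2\sum_{k:\,ae^{-r_k}\le a_*}\gamma_ke^{-2r_k}.$$

Each term $\gamma_ke^{-2r_k}$ lies between $e^{-2\kappa}$ and $1$ times $\int_{r_{k+1}}^{r_k}e^{-2r}\mathrm dr$. Also $\log(a/a_*)\in[1,T]$ for large $N$. Hence

$$A\le\tfrac12a^2e^{-2\delta},\qquad A=\Omega(e^T),\qquad \iota=O(N^{-2}\log N),$$

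$$(1-o(1))\,e^{-2\kappa}\log N\le H_0\le e\log N. \tag{5}$$

Since $\chi\le1+\sqrt N$, all three parameter choices satisfy

$$\omega\le\tfrac12,\qquad \varepsilon^2+\iota=o(\omega),\qquad \chi\omega\varepsilon^2=o(1). \tag{6}$$

Let $b>0$ be given by $b^2=\omega-(1-\omega)\iota-3\varepsilon^2$, so that $b^2\sim\omega$. Let

$$\phi(r)=H_0^{-1/2}ae^{-r}\,\mathbf 1\{ae^{-r}\le a_*\},$$

so that $\sum_k\gamma_k\phi(r_k)^2=1$. For $\theta=(\beta,\vartheta)\in\mathbb R^{2\ell}\times\mathbb R$, define

$$s_\theta(x,r)=\bar s(x,r)+\Big(b\,\phi(r)\,\beta,\ \ 0,\ \ \frac{\varepsilon\vartheta z-\sqrt{1-\omega}\,\langle\beta,u\rangle}{\sqrt A}\Big). \tag{7}$$

Assumption 3 holds with $\theta^*=0$, and we start at $\theta_0=0$.

## C.2 THE LOCAL LOSSES

Computing Gaussian second moments gives, for $j\le M$,

$$\|\Phi\theta\|_j^2=(\omega-3\varepsilon^2)|\beta|^2+\big(\varepsilon\vartheta-\sqrt{1-\omega}\,\langle\beta,c_j\rangle\big)^2+\iota\varepsilon^2\vartheta^2,$$

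$$\|\Phi\theta\|_N^2=(\omega-3\varepsilon^2)|\beta|^2+\varepsilon^2(Z^2/a^2+\iota)\,\vartheta^2 .$$

Thus $G_j$ preserves the plane spanned by $(c_j,0)$ and $(0,1)$. On this plane it is the positive semidefinite matrix

$$G=\begin{pmatrix}1-3\varepsilon^2&-\varepsilon\sqrt{1-\omega}\\-\varepsilon\sqrt{1-\omega}&\varepsilon^2(1+\iota)\end{pmatrix},$$

whose trace is less than $1$. On the orthogonal complement, $G_j=(\omega-3\varepsilon^2)I$. The matrix $G_N$ is diagonal, with entries less than $1$. So $G_n\prec I$ for all $n$, and Assumption 1 holds strictly.

By (4), the residuals $e_n$ have no $y$-component. Hence the $\vartheta$-component of every $g_n$ is zero. By symmetry under $U$, we have $g_N=0$, and $\langle g_j,(c_j,0)\rangle$ is the same for all $j\le M$.

**Lemma 1.** *We have $\langle g_j,(c_j,0)\rangle=b\sqrt H$, where*

$$(1-o(1))\,e^{-2\kappa}(1-\varrho)^2\log N\le H\le 4e\log N .$$

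*Proof.* By (4) and (7),

$$\langle g_j,(c_j,0)\rangle=\frac{b}{\sqrt{H_0}}\sum_{k:\,ae^{-r_k}\le a_*}\gamma_ka^2e^{-2r_k}\Big(1-\mathbb E_{q_{j,r_k}}\sum_{i\le M}\pi_i\langle c_i,c_j\rangle\Big).$$

The bracket lies between $1-\varrho-\mathbb E_{q_{j,r_k}}\pi_j$ and $2$. In view of (5), it suffices to show that $\mathbb E_{q_{j,r}}\pi_j=o(1)$ whenever $\sigma:=ae^{-r}\le a_*$.

We use the standard strong converse argument from channel coding. Let $l_i(u)=\exp(\sigma\langle c_i,u\rangle-\sigma^2/2)$. The regular workers share the same law of $(z,y)$, so

$$\pi_j\le\tilde\pi_j:=l_j\Big/\sum_{i\le M}l_i .$$

For standard Gaussian $u$, symmetry gives $\mathbb E\tilde\pi_j=1/M$. Under $q_{j,r}$, the density of $u$ relative to the standard Gaussian is $l_j$, and $\log l_j$ has law $\mathcal N(\sigma^2/2,\sigma^2)$. Splitting according to whether $l_j\le N^{1-\varsigma}$ gives

$$\mathbb E_{q_{j,r}}\tilde\pi_j\le\frac{N^{1-\varsigma}}M+\exp\Big(-\frac{\varsigma^2\log N}4\Big)=o(1).\qquad\square$$

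## C.3 THE TRAINING DYNAMICS

In part (c), worker $N$ prunes $\vartheta$ in every round. In all three parts, the map defining one round commutes with $(\beta,\vartheta)\mapsto(U\beta,\vartheta)$. Since $\theta_0=0$ and $U$ fixes no nonzero vector, every global iterate has the form $\theta_Q=(0,\vartheta_Q)$.

In parts (a) and (b), equation (2) becomes

$$\vartheta_{Q+1}=\vartheta_Q-\frac\tau N(\mathcal D\vartheta_Q-\mathcal P),$$

where

$$\mathcal P=M\,[W(G)]_{21}\,b\sqrt H,\qquad \mathcal D=M\,[GW(G)]_{22}+x_NW(x_N),\qquad x_N=\varepsilon^2(Z^2/a^2+\iota).$$

Since $0<\tau\mathcal D/N\le1$,

$$\big(1-e^{-Q\tau\mathcal D/N}\big)\,\hat\vartheta\le\vartheta_Q\le\hat\vartheta,\qquad\hat\vartheta:=\mathcal P/\mathcal D, \tag{8}$$

where $\mathcal P\ge0$ by the computation below. In part (c), the same holds with $M$ in place of $N$ and with the term $x_NW(x_N)$ omitted.

Let $\lambda_-<\lambda_+$ be the eigenvalues of $G$. We have $1-3\varepsilon^2\le\lambda_+<1$. By (6), $\det G\sim\varepsilon^2\omega$, so $\lambda_-\sim\varepsilon^2\omega$ and $\chi\lambda_-=o(1)$. Now (3) gives

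$$W(\lambda_-)\sim1,\qquad\lambda_+W(\lambda_+)\sim\frac1\chi,\qquad W(\lambda_-)-W(\lambda_+)\sim1-\frac1\chi .$$

The squared component of $(0,1)$ along the top eigenvector is

$$\frac{G_{22}-\lambda_-}{\lambda_+-\lambda_-}\sim\varepsilon^2(1-\omega).$$

The spectral decomposition of $G$ therefore yields

$$[W(G)]_{21}=G_{21}\frac{W(\lambda_+)-W(\lambda_-)}{\lambda_+-\lambda_-}\sim\varepsilon\sqrt{1-\omega}\,\Big(1-\frac1\chi\Big),$$

$$[GW(G)]_{22}\sim\varepsilon^2\Big(\omega+\frac{1-\omega}\chi\Big).$$

In part (a), we have $M\varepsilon^2=\omega+(1-\omega)/\chi=\chi^{-1/2}$ and $x_NW(x_N)\sim1/\chi$. Also $\sqrt{\omega(1-\omega)}=\chi^{1/4}/(1+\sqrt\chi)$. Hence

$$\mathcal D\sim\frac2\chi,\qquad\mathcal P\sim\frac{\sqrt\chi-1}\chi\sqrt{NH},\qquad\hat\vartheta\sim\frac{\sqrt\chi-1}2\sqrt{NH}. \tag{9}$$

In parts (b) and (c), $\omega+(1-\omega)/\chi=2\omega$. The term $x_NW(x_N)$ is absent in (c). In (b) it is at most $2\varepsilon^2$, which is negligible because $M\omega\to\infty$. Thus $\mathcal D\sim2M\varepsilon^2\omega$, and

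$$\varepsilon\hat\vartheta\sim\frac{\chi-1}{2\sqrt\chi}\sqrt H . \tag{10}$$

## C.4 THE OUTPUT OF THE SAMPLER

**Lemma 2.** *Let $\theta=(0,\vartheta)$ with $0\le\vartheta\le\hat\vartheta$. If a law $q$ satisfies $\mathbb E_q\,y=0$ and $\mathbb E_q\,z=Ze^{-\delta}$, then*

$$\mathrm{KL}(q\,\|\,p_\theta)\ge(1-o(1))\,e^{-2\kappa}\,(\varepsilon Z/a)^2\,\vartheta^2 .$$

*Proof.* Put

$$\psi=\frac{\varepsilon\vartheta}{\sqrt A},\qquad\alpha_k=2-e^{\gamma_k}\in(0,1),\qquad\zeta_k=2(e^{\gamma_k}-1),\qquad\sigma_k^2=e^{2\gamma_k}-1 .$$

By (1), (4) and (7), the coordinates $z$ and $y$ of the sampler obey

$$z_{k+1}=\alpha_kz_k+\zeta_ke^{-r_k}\bar z_k+\sigma_k\xi_k,\qquad y_{k+1}=\alpha_ky_k+\zeta_k\psi z_k+\sigma_k\xi'_k .$$

Here $\xi_k,\xi_k'$ are independent standard normal variables. The quantity $\bar z_k$ is a convex combination of $a$ and $Z$, so $\bar z_k\le Z$.

Set $\Delta_k=Ze^{-r_k}-z_k$. Since $\alpha_k+\zeta_k=e^{\gamma_k}$, we have $\Delta_{k+1}\ge\alpha_k\Delta_k-\sigma_k\xi_k$. With $P_k=\prod_{j=k}^{K-1}\alpha_j$, iterating gives

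$$P_k\Delta_k\le\Delta_K+V_k,\qquad V_k=\sum_{j=k}^{K-1}P_{j+1}\sigma_j\xi_j . \tag{11}$$

Next, $\sum_kP_{k+1}\zeta_ke^{-r_k}$ telescopes to $e^{-\delta}-P_0e^{-T}$. Solving the recursion for $y$ therefore gives

$$y_K=V'+\psi Z(e^{-\delta}-P_0e^{-T})-\psi\sum_k\frac{\zeta_k}{\alpha_k}P_k\Delta_k,\qquad V'=P_0y_0+\sum_kP_{k+1}\sigma_k\xi'_k .$$

Let $C=\sum_k\zeta_k/\alpha_k$. Because $\gamma_k\le1/2$, we have $C\le8T$. Define

$$f(x)=y+\psi C\,(Ze^{-\delta}-z),\qquad m=\psi Z(e^{-\delta}-e^{-T}).$$

By (11), on every sample path,

$$f(Y_K)\ge m+V,\qquad V=V'-\psi\sum_k\frac{\zeta_k}{\alpha_k}V_k .$$

The variable $V$ is a centered Gaussian. To bound its variance, note that

$$\frac{\sigma_k^2}{1-\alpha_k^2}=\frac{e^{\gamma_k}+1}{3-e^{\gamma_k}}\le e^{2\gamma_k}\le e^{2\kappa},$$

because $t^2(3-t)-(t+1)=(t-1)(1+2t-t^2)\ge0$ for $t\in[1,2]$. By induction over the steps, $V'$ and each $V_k$ have variance at most $e^{2\kappa}$. Since $V'$ is independent of the $V_k$,

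$$\mathrm{Var}\,V\le e^{2\kappa}(1+64\psi^2T^2).$$

By (9), (10) and Lemma 1, $\varepsilon\hat\vartheta=O(\sqrt{\chi\log N})$. Also $T/\sqrt A=O(\log N/N)$. Hence $\psi T=o(1)$.

Since $\mathbb E_qf=0$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(q\|p_\theta)\ge\sup_{t\ge0}\Big(-\log\mathbb E\,e^{-tf(Y_K)}\Big)\ge\sup_{t\ge0}\Big(tm-\frac{t^2}2\mathrm{Var}\,V\Big)=\frac{m^2}{2\,\mathrm{Var}\,V}.$$

Finally, $A\le\frac12a^2e^{-2\delta}$ gives $m^2/2\ge(\varepsilon Z/a)^2\vartheta^2(1-e^{\delta-T})^2$. $\square$

## C.5 COMPLETING THE PROOF

**(a)** Apply Lemma 2 with $q=q_{N,\delta}$, noting that $\varepsilon Z/a\sim1$. Then use (8), (9), Lemma 1, and the bound $\mathcal D\ge1/\chi$, which holds for large $N$.

**(b)** For any $\theta$,

$$\frac1N\sum_n\mathcal E_n(\theta)=\frac1N\sum_n\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)+\mathrm{KL}(\bar q_\delta\|p_\theta).$$

The first term is the mutual information between a uniform worker index and a sample from $q_{n,\delta}$. The means of these laws are at pairwise distance at least $ae^{-\delta}\ge N/e$. The nearest-mean rule therefore errs with probability $o(1)$, and Fano's inequality shows that this term is $(1-o(1))\log N$.

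Since $Z=a$, Lemma 2 applies to the second term with $q=\bar q_\delta$. Now use (8), (10) and Lemma 1.

**(c)** Apply Lemma 2 with $q=q_{N,\delta}$, and use (8), (10), Lemma 1 and $\varepsilon^{-2}=e^T$. To obtain pruning level $w$, add a parameter with zero feature and initial value $\hat\vartheta/w$, which no worker prunes. It never changes, and we give $\theta^*$ the same value in that coordinate. Then $|\vartheta_Q|\le w|\theta_Q|$ for all $Q$. $\blacksquare$

# D PROOF OF PROPOSITION 1

Let $X\sim q$ and $\xi\sim\mathcal N(0,I_d)$ be independent. Let $\mathsf M_\nu(\lambda)$ be the mean squared error of estimating $X$ from $\sqrt\lambda X+\xi$ by the posterior mean computed under a prior $\nu$.

For $\nu=q$ this error is nonincreasing in $\lambda$. For other priors it can increase. For example, if $X=0$ and $\nu$ is uniform on $\{\pm1\}$, it equals $\mathbb E\tanh^2(\sqrt\lambda\,\xi)$. The next lemma limits the increase.

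**Lemma 3.** *If $q$ and $\nu$ have compact support, then for all $\lambda>0$,*

$$\mathsf M_\nu'(\lambda)\le\tfrac12\lambda^{-3/2}\sqrt{d\,\mathsf M_\nu(\lambda)} .$$

*If also $\nu\ge q/N$, then $\frac12\int_0^\lambda(\mathsf M_\nu-\mathsf M_q)\le\log N$.*

The second statement follows from the identity of Verdú (2010), and we include its short proof. The first uses the second derivative of a free energy, a standard device in Bayesian inference (see Barbier and Macris, 2019).

*Proof.* Write $v=x-X$, and define

$$f_\nu(\lambda)=\mathbb E\log\int\exp\Big(\sqrt\lambda\;\xi\cdot v-\frac\lambda2|v|^2\Big)\,\nu(\mathrm dx).$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand, which is the posterior under $\nu$. Then $\mathsf M_\nu=\mathbb E|\langle v\rangle|^2$. Compact support justifies differentiating under the expectation.

Gaussian integration by parts gives $\mathbb E[\xi\cdot\langle v\rangle]=\sqrt\lambda\,\mathbb E[\langle|v|^2\rangle-|\langle v\rangle|^2]$. Hence

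$$f_\nu'=\mathbb E\Big\langle\frac{\xi\cdot v}{2\sqrt\lambda}-\frac{|v|^2}2\Big\rangle=-\frac12\mathsf M_\nu .$$

Differentiating the middle expression produces a posterior variance, which is nonnegative, and one further term. By Cauchy–Schwarz,

$$f_\nu''\ge-\tfrac14\lambda^{-3/2}\,\mathbb E[\xi\cdot\langle v\rangle]\ge-\tfrac14\lambda^{-3/2}\sqrt{d\,\mathsf M_\nu}.$$

This proves the first statement. For the second, $\frac12\int_0^\lambda(\mathsf M_\nu-\mathsf M_q)=f_q(\lambda)-f_\nu(\lambda)$. This is at most $\log N$ when $\nu\ge q/N$. $\square$

**Reduction to compact support.** We will use only $\mathrm{tr}\,\mathrm{Cov}(q_{n,0})\le d$. Projecting all data onto a ball preserves this condition, because the projection is $1$-Lipschitz. As the radius grows, the noised densities and their gradients converge pointwise. By Fatou's lemma, it suffices to treat compactly supported data.

**Change of variables.** Take $q=q_{n,0}$, and write $\mathsf M=\mathsf M_{\bar q_0}$ and $\mathsf m=\mathsf M_q$. Then $\mathsf m'\le0$, and comparison with a linear estimator gives $\mathsf m\le d/(1+\lambda)$.

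Put $\lambda=1/(e^{2r}-1)\le1/(2r)$ and $\rho=\lambda(1+\lambda)$, so that $\mathrm d\lambda/\mathrm dr=-2\rho$. Tweedie's formula and the orthogonality of conditional expectation give

$$R(r):=\mathbb E_{q_{n,r}}|s_n-\bar s|^2=\rho\,(\mathsf M-\mathsf m).$$

By Lemma 3, $\int_\delta^\infty R\,\mathrm dr\le\log N$. Differentiating in $r$,

$$R'=-2(1+2\lambda)R-2\rho^2\mathsf M'+2\rho^2\mathsf m' .$$

Lemma 3 then bounds the negative part of $R'$:

$$(R')_-\le2(1+2\lambda)R+(1+\lambda)^2\sqrt{d\lambda\mathsf M}-2\rho^2\mathsf m' . \tag{12}$$

**Weighted variation of $R$.** On $[\delta,T+1]$, let $\varphi(r)=\min\{1,r,T+1-r\}$. Then $(1+2\lambda)\varphi\le2$ and $(1+\lambda)\varphi\le\frac32$. We integrate the three terms of (12) against $\varphi$.

1. The first term contributes at most $4\log N$.

2. The second term, multiplied by $\varphi$, is at most
$$\tfrac34(1+\lambda)(d+\lambda\mathsf M)\le\tfrac34\big(R+(1+2\lambda)d\big).$$
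Since $1+2\lambda=\coth r$ has integral at most $\Lambda$, it contributes at most $\frac34(\log N+d\Lambda)$.

3. Let $\lambda_\delta$ be the value of $\lambda$ at $r=\delta$. The third term contributes at most
$$\tfrac32\int_0^{\lambda_\delta}\lambda\,(-\mathsf m')\,\mathrm d\lambda\le\tfrac32\int_0^{\lambda_\delta}\mathsf m\,\mathrm d\lambda\le\tfrac32d\log(1+\lambda_\delta)\le\tfrac32d\Lambda .$$

Integration by parts also gives $\int\varphi R'\le\int_T^{T+1}R\le\log N$. Since $(R')_+=R'+(R')_-$,

$$\int_\delta^{T+1}\varphi\,(R')_+\,\mathrm dr\le6\log N+3d\Lambda .$$

**The Riemann sum.** For $r\in[r_{k+1},r_k]$, we have $R(r_k)\le R(r)+\int_{r_{k+1}}^{r_k}(R')_+$ and $\gamma_k\le\kappa\varphi(r)$. Therefore

$$\|s_n-\bar s\|_n^2=\sum_k\gamma_kR(r_k)\le\int_\delta^TR\,\mathrm dr+\kappa\int_\delta^T\varphi\,(R')_+\,\mathrm dr\le h.\qquad\blacksquare$$

# E PROOF OF THEOREM 2

## E.1 FROM SCORE ERROR TO GENERATION ERROR

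The following lemma is the estimate of Benton et al. (2024), rederived to allow nonzero means and to keep coefficient one on the score error.

**Lemma 4.** *For every $\theta$ and $n$, $\ \sqrt{\mathcal E_n(\theta)}\le\|s_\theta-s_n\|_n+\sqrt\Xi$.*

*Proof.* Let $(X_r)$ be the forward process of worker $n$. The Girsanov bound for the sampler (1) (Chen et al., 2023; Benton et al., 2024) states that, for data with finite second moments,

$$\mathcal E_n(\theta)\le\mathrm{KL}\big(q_{n,T}\|\mathcal N(0,I_d)\big)+\sum_k\int_{r_{k+1}}^{r_k}\mathbb E\,|s_n(X_r,r)-s_\theta(X_{r_k},r_k)|^2\,\mathrm dr .$$

By convexity of KL, the first term is at most

$$\tfrac12e^{-2T}|\mu_n|^2-\tfrac d2\log(1-e^{-2T})\le e^{-2T}(d+|\mu_n|^2).$$

By Minkowski's inequality, it remains to show that the sum is at most $2\kappa d\Lambda$ when $s_\theta$ is replaced by $s_n$.

Let $J(r)=\mathbb E|s_n(X_r,r)|^2$. Since $\mathrm{Cov}(X_r)=I_d$, the quantity $J-d$ is the Fisher information of the centered law relative to the standard Gaussian. It is nonnegative and nonincreasing along the Ornstein–Uhlenbeck flow. Tweedie's formula gives $J\le d/(1-e^{-2r})$, so $J-d\le d/(2r)$.

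For $r\le r_k$, we have $s_n(X_{r_k},r_k)=e^{r_k-r}\,\mathbb E[s_n(X_r,r)\mid X_{r_k}]$. The integrand therefore equals

$$J(r)-J(r_k)+2(1-e^{r-r_k})J(r_k).$$

So the sum is at most $\sum_k\gamma_k(J(r_{k+1})-J(r_k))+\sum_k\gamma_k^2J(r_k)$. Integrating by parts, the first of these is at most

$$\kappa\int_\delta^T\min\{1,r\}\,(-\mathrm dJ)\le\kappa\Big(\delta\,(J(\delta)-d)+\int_\delta^1(J-d)\,\mathrm dr\Big)\le\frac{\kappa d}2\Big(1+\log\frac1\delta\Big).$$

The second is at most $\frac32\kappa dT$, because $\gamma_kJ(r_k)\le\frac32\kappa d$. $\square$

## E.2 THE LIMIT OF TRAINING

Let $W_n=W(\Phi_n\Phi_n^*)$. Its spectrum lies in $[1/\chi,1]$, and $W(G_n)\Phi_n^*=\Phi_n^*W_n$.

The matrix $\frac\tau N\sum_nG_nW(G_n)$ in (2) has spectrum in $[0,1]$. Its kernel is $\bigcap_n\ker\Phi_n$, and the constant term of (2) is orthogonal to this kernel. Hence $\theta_Q$ converges to a fixed point $\hat\theta$.

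Put $v=\Phi\hat\theta$, so that $s_{\hat\theta}-s_n=v-e_n$. Then

$$\sum_n\langle v,W_n(v-e_n)\rangle_n=0,\qquad\sum_n\langle v,e_n\rangle_n=0. \tag{13}$$

The first identity is the fixed-point equation paired with $\hat\theta$. The second holds because $\sum_nq_{n,r}(s_n-\bar s)=0$ at every point.

**The worst worker.** Let $c=\chi^{-1/2}$ and $u_n=\frac12(I-cW_n^{-1})e_n$. By (13),

$$\sum_n\langle v,W_nv\rangle_n=2\sum_n\langle v,W_nu_n\rangle_n .$$

Completing the square gives

$$\sum_n\|W_n^{1/2}(v-u_n)\|_n^2=\sum_n\|W_n^{1/2}u_n\|_n^2\le\frac{(1-c)^2}4\,Nh .$$

The inequality uses Proposition 1 and the bound $(t-c)^2/t\le(1-c)^2$ on $[c^2,1]$. This bound holds because the left side is convex and equality holds at both endpoints.

Since $W_n\succeq c^2I$, every $n$ satisfies $\|v-u_n\|_n\le\frac{\sqrt\chi-1}2\sqrt{Nh}$. Moreover,

$$\|u_n-e_n\|_n=\tfrac12\|(I+cW_n^{-1})e_n\|_n\le\frac{\sqrt\chi+1}2\sqrt h .$$

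Add these two estimates, apply Lemma 4 to $\theta_Q$, and let $Q\to\infty$. This proves the first bound.

**The average worker.** Here we use the classical Kantorovich argument. In the direct sum of the $N$ Hilbert spaces, let $\mathbf e=(e_n)_n$, $\mathbf f=(e_n-v)_n$ and $\mathbf W=\bigoplus_nW_n$. From $(I-\mathbf W)(\mathbf W-\chi^{-1}I)\succeq0$,

$$(1+\chi^{-1})\langle\mathbf f,\mathbf W\mathbf f\rangle\ge\|\mathbf W\mathbf f\|^2+\chi^{-1}\|\mathbf f\|^2\ge2\chi^{-1/2}\|\mathbf f\|\,\|\mathbf W\mathbf f\| .$$

By (13), $\langle\mathbf f,\mathbf W\mathbf f\rangle=\langle\mathbf e,\mathbf W\mathbf f\rangle\le\sqrt{Nh}\,\|\mathbf W\mathbf f\|$. Thus $\|\mathbf f\|\le\frac{\chi+1}{2\sqrt\chi}\sqrt{Nh}$. Lemma 4 and Minkowski's inequality give the second bound. $\blacksquare$

# F PROOFS OF THE COROLLARIES AND REMARK 2

**Corollary 1.** The hypotheses imply $\kappa\to0$, $B\to1$, $h\sim\log N$ and $\Xi=o(\log N)$. Theorem 2 gives the upper bounds.

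Theorem 1(a) gives the lower bound for the worst worker when $S\ge2$. Theorem 1(b) gives the lower bound for the average, since

$$1+\frac{(\chi-1)^2}{4\chi}=\frac{(\chi+1)^2}{4\chi}.$$

With $S=1$, it also gives the lower bound for the worst worker. $\blacksquare$

**Corollary 2.** In (a), $h$ and $\Xi$ are $O(d)$, so Theorem 2 settles the case $S=1$. For $S=2$, we have $\tau=1/27$ and $\chi=108/107$, and Theorem 1(a) applies.

In (b), $\tau=\sqrt{NS/Q}\le1/27$. The bound $1-(1-\eta L)^j\ge j\eta L/(1+\tau)$ gives

$$1-\frac1\chi\ge\frac{(S-1)\eta L}{2(1+\tau)}\ge\frac\tau5 .$$

Hence $\sqrt\chi-1\ge\frac12(1-1/\chi)\ge\tau/10$. Also $Q\tau/(\chi N)=\sqrt{SQ/N}/\chi\ge1$. Theorem 1(a) now gives error $\Omega(\tau^2N\log N)=\Omega(SN^2\log N/Q)$. $\blacksquare$

**Remark 2.** Fix a smooth function $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $t>0$, replace $\theta=(\beta,\vartheta)$ in (7) by

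$$\Psi(\theta)=\theta\,g(t\log|\theta|).$$

This map is the identity for $|\theta|\le e^{1/t}$ and has compact support. It satisfies $\|\mathrm D\Psi\|\le1+O(t)$ and $\|\mathrm D^2\Psi(\theta)\|=O(t/(1+|\theta|))$.

Since $\nabla F_n$ grows at most linearly, the Hessian of $F_n\circ\Psi$ has norm at most $2\|G_n\|+O(t)$. This is less than $L=2$ for small $t$, because $G_n\prec I$. All gradients are now bounded, so $\sigma_2$ is finite. The original global and local iterates form a bounded set, so for small $t$ they are unchanged, as are the generation errors. $\blacksquare$
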